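# On local sample size estimates for the Shmoys–Swamy class of two-stage linear stochastic programs

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the sample average approximation (SAA) of the two-stage stochastic set cover relaxation, with second stage costs at most $\lambda$ times the first stage costs. We estimate the sample size for which, with confidence $1-\alpha$, every SAA solution has relative error at most $\kappa\le 1$. In place of the dimensions of the problem, our estimate involves the rank and the overlap of neighborhoods in the incidence graph. In particular, if set sizes and element frequencies are bounded, then $\lambda\exp\{O(1/\kappa)\}\log(2\lambda/\alpha)$ samples suffice, whatever the numbers of sets and elements, the costs and the distribution. We also show that a dimension-free estimate must be exponential in $1/\kappa$, already when sets have at most three elements and elements lie in at most four sets.

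## 1 Introduction

This paper concerns the stochastic program

$$
\operatorname*{Min}_{x\ge0}\ \big\{\Phi(x):=c^\top x+\mathbb E[F_A(x)]\big\}, \tag{1}
$$

with second stage cost

$$
F_A(x):=\min\big\{d^\top r:\ r\ge0,\ \ (M(x+r))_e\ge1,\ e\in A\big\}. \tag{2}
$$

The matrix $M$ is the $n\times m$ incidence matrix of a family $\mathfrak S$ of $m$ sets covering an $n$-element universe $U$. The scenario $A$ is a random subset of $U$ with an arbitrary distribution. The costs $c_S,d_S$ are positive, and $d\le\lambda c$ for some $\lambda\ge1$. We write $\mathsf{Opt}$ for the minimum in (1). This is the relaxation of stochastic set cover introduced by Shmoys and Swamy [13].

Given independent copies $A_1,\dots,A_N$ of $A$, let $\widehat{\mathbb E}$ denote the average over this sample. The SAA method solves the linear program

$$
\operatorname*{Min}_{x\ge0}\ \big\{\widehat\Phi(x):=c^\top x+\widehat{\mathbb E}[F_A(x)]\big\}. \tag{3}
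$$

Fix $\kappa\in(0,1]$ and $\alpha\in(0,1)$. We call $N$ *sufficient* if, with probability at least $1-\alpha$, every optimal solution of (3) is $\kappa\,\mathsf{Opt}$-optimal for (1). Nemirovski and Shapiro [11, Theorem 1] proved that

$$
N\ge O(1)\,m^2n^4\lambda^6\kappa^{-2}\big[m\log(mn\lambda/\kappa)+\log(1/\alpha)\big] \tag{4}
$$

is sufficient. Swamy and Shmoys [14] obtained an estimate of order $m\lambda^2\kappa^{-2}$, up to factors logarithmic in the data. The estimates of Charikar, Chekuri and Pál [3], sharpened in [1], also grow at least linearly in $m$ once the first stage is discretized. The strongest general result we know is due to Carmon, Livni and Yehudayoff [2, Theorem 2]. If the SAA solutions are confined to the region $c^\top x\le O(1)\mathsf{Opt}$, it yields

$$
N\ge O(1)\big[m\lambda\kappa^{-1}\log(2\lambda/\kappa)+\lambda^2\kappa^{-2}\log(2m/\alpha)\big]. \tag{5}
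$$

For general convex problems, linear growth in the dimension is unavoidable [5]. Milder dependence is known under strong convexity or regularization [9, 12], and for stochastic approximation [10]. Those results do not cover the solutions of (3).

We show that for problem (1) the dimension can be replaced by a local quantity. Let $s$ be the largest size of a set, and let $f$ be the largest number of sets containing one element. Put

$$
\ell:=(1+\log f)(1+\log s).
$$

Theorem 1 applies to every instance of (1). It bounds the sample size in terms of neighborhoods of radius $O(\ell/\kappa)$ in the incidence graph, and it always improves on (4). For bounded $f$ and $s$ it removes $m$ and $n$ altogether, even from the logarithms. No independence between the elements of a scenario is assumed, and the costs of different sets may differ arbitrarily.

Section 2 approximates the second stage cost by a sum of local terms. Section 3 derives the sample size estimates. Section 4 shows that, for bounded $f$ and $s$, their exponential dependence on $1/\kappa$ is of the right order.

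## 2 Local estimates for the second stage problem

The *incidence graph* has vertex set $\mathcal V:=U\cup\mathfrak S$, with $e$ adjacent to $S$ when $e\in S$. For a vertex or a set of vertices $W$, let $B_j(W)$ be the set of vertices within distance $j$ of $W$. Throughout this section $\varepsilon\in(0,1]$ is fixed, and

$$
T:=\lceil8\ell/\varepsilon\rceil,\qquad R:=2T+2 .
$$

For a demand vector $\chi\in\mathbb R^U_+$ let $Q(\chi):=\min\{d^\top r: r\ge0,\ Mr\ge\chi\}$. The function $Q$ is monotone and sublinear. We have $F_A(x)=Q(\chi^A(x))$, where $\chi^A_e(x):=[1-(Mx)_e]_+$ for $e\in A$ and $\chi_e^A(x):=0$ otherwise.

Let $S_e$ be a set containing $e$ with the smallest second stage cost, and let $w_e:=d_{S_e}$. If $r^\circ$ attains $Q(\chi)$, then

$$
\sum_{e\in U} w_e\chi_e\le sQ(\chi),\qquad d_Sr^\circ_S\le\sum_{e\in S}w_e\chi_e . \tag{6}
$$

The first inequality holds because $w/s$ is dual feasible. If the second failed, we could lower the cost by dropping $S$ and buying $\chi_e$ units of $S_e$ for each $e\in S$.

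Local approximation schemes for covering programs are known in distributed computing. They exist for bounded degrees and coefficients [7], and with radius $O(\varepsilon^{-1}\log(m+n))$ in general [8]. We need arbitrary costs and demands, together with a dimension-free radius that is linear in $1/\varepsilon$. On the other hand, our rule may depend on all of $M$ and $d$, and it is never computed.

**Lemma 1** *Let $\mathcal X\subset\mathbb R^U_+$ be finite. There is a map $r:\mathcal X\to\mathbb R^m_+$ such that, for all $\chi\in\mathcal X$ and $S\in\mathfrak S$:*

*(i) $r_S(\chi)$ depends only on the demands $\chi_e$ with $e\in B_{2T+1}(S)$;*

*(ii) $Mr(\chi)\ge\chi$;*

*(iii) $d_Sr_S(\chi)\le3\sum_{e\in S}w_e\chi_e$;*

*(iv) $d^\top r(\chi)\le(1+\varepsilon)Q(\chi)$.*

**Proof.** The maps satisfying (i)–(iii) form a polytope. By the minimax theorem it is enough to find, for each distribution of $\chi$ on $\mathcal X$, such a map for which (iv) holds in expectation. By continuity we may assume that the distribution has full support. In this proof $\mathbb E$ refers to that distribution.

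Let $r^\circ=r^\circ(\chi)$ attain $Q(\chi)$. Let $\mathcal F_{v,j}$ be the $\sigma$-algebra generated by the demands in $B_j(v)$, and define

$$
r^t_S:=\mathbb E[r^\circ_S\mid\mathcal F_{S,2t+1}],\qquad t=0,\dots,T-1 .
$$

We show that the average of these vectors is nearly feasible.

Fix an element $e$ and put $\mathcal G_t:=\mathcal F_{e,2t}$. For $S\ni e$ we have $\mathcal G_t\subset\mathcal F_{S,2t+1}\subset\mathcal G_{t+1}$. Since $(Mr^\circ)_e\ge\chi_e$, there is a probability vector $(z_S)_{S\ni e}$, depending on $\chi$, with $r^\circ_S\ge\chi_ez_S$. Set

$$
p_{t,S}:=\mathbb E[z_S\mid\mathcal G_t],\qquad q_{t,S}:=\mathbb E[z_S\mid\mathcal F_{S,2t+1}],\qquad Y_t:=\sum_{S\ni e}q_{t,S}.
$$

Then $Y_t$ is $\mathcal G_{t+1}$-measurable and $\mathbb E[Y_t\mid\mathcal G_t]=1$. As $\chi_e$ is $\mathcal G_0$-measurable, $(Mr^t)_e\ge\chi_eY_t$.

We control the fluctuations of $Y_t$ through the entropy $H_t:=-\sum_Sp_{t,S}\log p_{t,S}\in[0,\log f]$. Put $\delta_t:=H_t-\mathbb E[H_{t+1}\mid\mathcal G_t]\ge0$. The log-sum inequality, followed by Jensen's inequality for $q_{t,S}=\mathbb E[p_{t+1,S}\mid\mathcal F_{S,2t+1}]$, gives

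$$
\mathbb E[Y_t\log Y_t\mid\mathcal G_t]\le\mathbb E\Big[\sum_Sq_{t,S}\log\frac{q_{t,S}}{p_{t,S}}\ \Big|\ \mathcal G_t\Big]\le\delta_t .
$$

For $u\ge0$ we have $\exp(1-u)\le3-2u+u\log u$. Indeed, the right side minus the left side is convex, and it vanishes with its derivative at $u=1$. Hence

$$
\mathbb E[\exp(1-Y_t)\mid\mathcal G_t]\le1+\delta_t\le\exp(\delta_t).
$$

With $a:=1+\log f$ we have $a\le a+H_t\le 2a$, and so

$$
\mathbb E[a+H_{t+1}\mid\mathcal G_t]=a+H_t-\delta_t\le(a+H_t)\exp\{-\delta_t/(2a)\}.
$$

Let $\Xi:=\sum_{t<T}(1-Y_t)$ and $\Delta:=\sum_{t<T}\delta_t$. Iterating the last two inequalities, we get

$$
\mathbb E[\exp(\Xi-\Delta)\mid\mathcal G_0]\le1,\qquad \mathbb E[\exp\{\Delta/(2a)\}\mid\mathcal G_0]\le2 .
$$

The second bound is a form of the classical energy inequality (cf. [6]). By the Cauchy–Schwarz and Jensen inequalities, $\mathbb E[\exp\{\Xi/(4a)\}\mid\mathcal G_0]\le\sqrt2$. Since $[u]_+\le\exp(u-1)$, it follows for $y:=4a\log s$ that

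$$
\mathbb E\big[[\Xi-y]_+\mid\mathcal G_0\big]\le4a/s. \tag{7}
$$

Note that $y+4a=4\ell$ and $T-y\ge T/2\ge4\ell/\varepsilon$. Define $\bar r:=(T-y)^{-1}\sum_{t<T}r^t$. Its shortage at $e$ is

$$
u_e:=[\chi_e-(M\bar r)_e]_+\le\chi_e[\Xi-y]_+/(T-y).
$$

Obtain $r$ from $\bar r$ by adding $u_e$ to the coordinate $S_e$, for every $e$.

Properties (i) and (ii) hold by construction. The second bound in (6) passes from $r^\circ$ to each $r^t$, because its right side is $\mathcal F_{S,1}$-measurable. Together with $u_e\le\chi_e$, this gives (iii). Finally, by (6) and (7),

$$
\mathbb E[d^\top r]\le\frac{T+4a}{T-y}\,\mathbb E[Q(\chi)]\le(1+\varepsilon)\,\mathbb E[Q(\chi)].\qquad\blacksquare
$$

We return to problem (1), disregarding scenarios of probability zero. Fix an optimal solution $x^*$. Linear programming duality provides vectors $\mu^A\in\mathbb R_+^U$, supported on $A$, such that $g^A:=M^\top\mu^A$ and $\bar g:=\mathbb E[g^A]$ satisfy

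$$
g^A\le d,\qquad F_A(x^*)=(\mathbf 1-Mx^*)^\top\mu^A,\qquad\bar g\le c,\qquad(c-\bar g)^\top x^*=0 .
$$

In particular, $\mathbb E\|\mu^A\|_1=\mathsf{Opt}$. As in [2], we subtract from $F_A$ its linearization at $x^*$ and use the nonnegativity of the remainder

$$
D_A(x):=F_A(x)-(\mathbf 1-Mx)^\top\mu^A .
$$

We have $D_A(x^*)=0$ and

$$
\Phi(x)-\mathsf{Opt}=(c-\bar g)^\top x+\mathbb E[D_A(x)]. \tag{8}
$$

Anything bought at the first stage can also be bought at the second, so $F_A(x')\le F_A(x)+\lambda c^\top x$ for all $x,x'\ge0$. From this and the definition of $D_A$,

$$
F_A(x)\le D_A(x)+\|\mu^A\|_1,\qquad\|\mu^A\|_1\le F_A(0),\qquad\mathbb E[F_A(0)]\le\lambda\,\mathsf{Opt}. \tag{9}
$$

To each vertex of the incidence graph we attach its complementary slackness term:

$$
Z^A_S(x,r):=(d_S-g^A_S)\,r_S,\qquad Z^A_e(x,r):=\mu^A_e\big((M(x+r))_e-1\big).
$$

These terms are nondecreasing in $(x,r)$, and they are nonnegative when $r$ is feasible in (2). Their sum is $d^\top r-(\mathbf 1-Mx)^\top\mu^A$.

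Let $J:=\lceil f\lambda/\varepsilon\rceil$ and $X:=\{0,1/J,\dots,1\}^m$. For each $A$, apply Lemma 1 to $\{\chi^A(x):x\in X\}$ and denote the resulting recourse by $r^A(x)$. Write $Z^A_v(x):=Z^A_v(x,r^A(x))$. This quantity depends on $x\in X$ only through the numbers $(Mx)_e$ with $e\in B_R(v)$. Moreover,

$$
D_A(x)\le\sum_{v\in\mathcal V}Z^A_v(x)\le D_A(x)+\varepsilon F_A(x). \tag{10}
$$

The next lemma shows that, up to a small total error, slack arises only near sets on which $x$ and $x^*$ differ.

**Lemma 2** *For every scenario $A$, every $x\in X$ and every $W\subset\mathcal V$,*

$$
\sum_{v\in W}Z^A_v(x)\le\sum_{S\in B_R(W)}d_S|x_S-x^*_S|+3\varepsilon D_A(x)+4\varepsilon\|\mu^A\|_1 .
$$

**Proof.** We omit the superscript $A$. Let $r:=r^A(x)$, and let $r^*$ be an optimal recourse for $x^*$. Since $D_A(x^*)=0$, all terms $Z_v(x^*,r^*)$ vanish. Define

$$
\phi_S:=\min\Big\{1,\big[1-\tfrac\varepsilon2(\operatorname{dist}(S,W)-1)\big]_+\Big\},\qquad\phi_e:=\min_{S\ni e}\phi_S .
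$$

Then $\phi=1$ on $W$, and $\phi_S=0$ for $S\notin B_R(W)$. Also, $\phi_e\le\phi_S\le\phi_e+\varepsilon$ whenever $e\in S$.

Both $r$ and $\tilde r:=r^*+[x^*-x]_+$ are feasible in (2) at $x$. Combine them into

$$
r'_S:=(1-\phi_S+\varepsilon)r_S+\phi_S\tilde r_S .
$$

For $S\ni e$ we have $r'_S\ge(1-\phi_e)r_S+\phi_e\tilde r_S$, so $r'$ is feasible too. Put $t_S:=\varepsilon(r_S+r^*_S)+\phi_S|x_S-x^*_S|$. Then

$$
\begin{aligned}
Z_S(x,r')&\le(1-\phi_S)Z_S(x)+(d_S-g_S)t_S,\\
x_S+r'_S&\le(1-\phi_e)(x_S+r_S)+\phi_e(x^*_S+r^*_S)+t_S\qquad(e\in S).
\end{aligned}
$$

The second line implies $Z_e(x,r')\le(1-\phi_e)Z_e(x)+\mu_e(Mt)_e$. Summing over all vertices,

$$
D_A(x)\le\sum_vZ_v(x,r')\le\sum_v(1-\phi_v)Z_v(x)+d^\top t .
$$

By (10), this gives $\sum_v\phi_vZ_v(x)\le d^\top t+\varepsilon F_A(x)$. It remains to use $d^\top r\le2F_A(x)$, $d^\top r^*\le\|\mu\|_1$ and (9). ∎

## 3 Sample size estimates in terms of local rank

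A partition of $\mathcal V$ into blocks $C$ is an *$(R,\omega,\rho)$-partition* if

- every $S\in\mathfrak S$ lies in at most $\omega$ of the neighborhoods $B_R(C)$, and
- for every block $C$, the rows of $M$ indexed by $U\cap B_R(C)$ have rank at most $\rho$.

The partition is used only in the analysis. Our main result is the following.

**Theorem 1** *Let $\kappa\in(0,1]$, $\alpha\in(0,1)$ and $R:=2\lceil800\,\ell/\kappa\rceil+2$. Take any $(R,\omega,\rho)$-partition of the incidence graph, and suppose that*

$$
N\ge O(1)\left[\frac{\omega\lambda}{\kappa}\Big(\rho\log\frac{2f\lambda}{\kappa}+\log\frac s\alpha\Big)+\frac{\lambda}{\kappa^2}\log\frac{2f}{\alpha}\right], \tag{11}
$$

*where $O(1)$ is an absolute constant. Then, with probability at least $1-\alpha$, every $(\kappa\,\mathsf{Opt}/100)$-optimal solution of (3) is a $\kappa\,\mathsf{Opt}$-optimal solution of (1).*

Every instance admits the partition with one block, for which $\omega=1$ and $\rho\le\min\{m,n\}$. This choice already improves on (4); see also Remark 1. Smaller blocks remove the dimensions from the estimate.

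**Corollary 1** *(i) For every instance of (1), any sample size*

$$
N\ge\lambda\,(f+s)^{O(1)\ell/\kappa}\log(2\lambda/\alpha) \tag{12}
$$

*is sufficient.*

*(ii) Suppose that $\mathcal V$ can be mapped to $\mathbb Z^k$, $k\ge 1$, so that each point receives at most $\nu$ vertices and adjacent vertices are at max-norm distance at most one. Then, for a constant $C_{k,\nu}$ depending only on $k$ and $\nu$, any sample size*

$$
N\ge C_{k,\nu}\,\lambda\big[\kappa^{-k-1}\log(2\lambda/\kappa)+\kappa^{-2}\log(1/\alpha)\big]
$$

*is sufficient.*

**Proof.** For (i), take single vertices as blocks. Then $\omega,\rho\le\max_v|B_R(v)|\le(f+s)^R$. For (ii), take the preimages of a tiling of $\mathbb Z^k$ by cubes of side $R$. Then $\omega\le3^k$, $\rho\le\nu(3R)^k$ and $f,s\le3^k\nu$. ∎

We prepare the proof of Theorem 1 with two lemmas. If $\mathsf{Opt}=0$, then $A$ is empty almost surely and the theorem is trivial. We therefore scale the costs so that $\mathsf{Opt}=1$, and use the objects of Section 2 with $\varepsilon:=\kappa/100$.

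Expectation over the sample is denoted by $\mathbf E$. For a function $\xi$ of the scenario with values in $[0,b]$, we have the standard bounds

$$
\mathbf E\exp\Big\{\frac N{2b}(\mathbb E\xi-2\widehat{\mathbb E}\xi)\Big\}\le1,\qquad
\mathbf E\exp\Big\{\frac N{b}(\widehat{\mathbb E}\xi-2\mathbb E\xi)\Big\}\le1, \tag{13}
$$

$$
\mathbf E\exp\{\theta(\widehat{\mathbb E}\xi-\mathbb E\xi)\}\le\exp\{\theta^2b\,\mathbb E\xi/N\},\qquad|\theta|\le N/b . \tag{14}
$$

They follow from $\exp(-u)\le1-u/2$ and $\exp(u)\le1+2u$ on $[0,1]$, and from $\exp(u)\le1+u+u^2$ on $[-1,1]$.

**Lemma 3** *Let $N\ge4\lambda/\varepsilon^2$ and $\beta:=\exp\{-N\varepsilon^2/(4\lambda)\}$. With probability at least $1-(f+2)\beta$, every $\varepsilon$-optimal solution $\hat x\in[0,1]^m$ of (3) satisfies*

$$
c^\top\hat x\le4,\qquad(c-\bar g)^\top\hat x+\widehat{\mathbb E}[D_A(\hat x)]\le7\varepsilon .
$$

**Proof.** Put $\theta:=N\varepsilon/(2\lambda)$, so that $\theta\varepsilon\ge2$ and $\beta=\exp(-\theta\varepsilon/2)$. Let $\hat g:=\widehat{\mathbb E}[g^A]$. The variables $\xi:=\min\{F_A(x^*)/4,\lambda\}$ and $(g^A)^\top x^*$ lie in $[0,\lambda]$, and their means are at most $1/4$ and $1$. By (14), each of the inequalities

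$$
\widehat{\mathbb E}\xi\le\tfrac14+\varepsilon,\qquad(\bar g-\hat g)^\top x^*\le\varepsilon \tag{15}
$$

fails with probability at most $\beta$.

Next fix $S$, and let $u:=(\hat g_S-\bar g_S)/c_S$ and $a:=\bar g_S/c_S\le1$. Because $\theta\varepsilon\ge2$,

$$
\theta[u-\varepsilon]_+\le\exp(-\theta\varepsilon)\big(\exp(\theta u)-1-\theta u\big).
$$

By (14), the last factor has expectation at most $\exp(a\theta\varepsilon/2)-1\le a\exp(\theta\varepsilon/2)$. Thus $\mathbf E[u-\varepsilon]_+\le a\beta\varepsilon$. Since $\sum_S\bar g_S\le f\,\mathbb E\|\mu^A\|_1=f$, Markov's inequality shows that

$$
\sum_S[\hat g_S-\bar g_S-\varepsilon c_S]_+\le\varepsilon \tag{16}
$$

fails with probability at most $f\beta$.

Assume (15) and (16). If $t:=c^\top\hat x$ exceeded $4$, then $\widehat\Phi(\hat x)\le\widehat\Phi(x^*)+\varepsilon$ would give

$$
t\le1+\varepsilon+\widehat{\mathbb E}\min\{F_A(x^*),\lambda t\}\le1+\varepsilon+t\,(\tfrac14+\varepsilon),
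$$

which is impossible. So $c^\top\hat x\le4$, and (16) yields $(\hat g-\bar g)^\top\hat x\le5\varepsilon$. The second claim now follows from the identity

$$
(c-\bar g)^\top\hat x+\widehat{\mathbb E}[D_A(\hat x)]=\widehat\Phi(\hat x)-\widehat\Phi(x^*)+(\hat g-\bar g)^\top(\hat x-x^*).\qquad\blacksquare
$$

By (8), what remains is to pass from the sample mean of $D_A$ to its true mean. We do this block by block. A union bound over the blocks would bring the dimension back, so we allow some blocks to deviate and bound their total contribution. Put

$$
Z^A_C(x):=\sum_{v\in C}Z^A_v(x),\qquad\eta:=\frac{\varepsilon}{\omega\lambda},\qquad P:=(fJ+1)^\rho .
$$

**Lemma 4** *Let $N\eta\ge2$. With probability at least $1-4fs\lambda\varepsilon^{-1}P\exp(-N\eta)$, the following holds. For all $x\in X$ and all choices of $b_C\in\{0\}\cup\{2^j:j\in\mathbb Z\}$, the function $\Psi(A):=\sum_C\min\{Z^A_C(x),b_C\}$ satisfies*

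$$
\mathbb E\Psi\le2\widehat{\mathbb E}\Psi+2\eta\sum_Cb_C+\varepsilon .
$$

**Proof.** Let $\zeta_C:=\max_{x\in X}\mathbb E[Z^A_C(x)]$. By Lemma 1(iii), $r^A(x)\le\check r^A$, where $\check r^A_S:=3d_S^{-1}\sum_{e\in S\cap A}w_e$. Hence $Z^A_v(x)\le Z^A_v(\mathbf 1,\check r^A)$ for all $x\in X$. By (6) and (9),

$$
\sum_vZ^A_v(\mathbf 1,\check r^A)\le3f\sum_{e\in A}w_e+f\|\mu^A\|_1\le4fsF_A(0).
$$

Therefore $\sum_C\zeta_C\le4fs\lambda$.

Fix a block $C$. The numbers $(Mx)_e$, $e\in B_R(C)$, are determined by at most $\rho$ of them, and each takes at most $fJ+1$ values on $X$. So there are at most $P$ distinct functions $A\mapsto Z^A_C(x)$. For each such function and each $b=2^j$, set

$$
\xi:=\min\{Z_C^A(x),b\},\qquad\Gamma:=[\mathbb E\xi-2\widehat{\mathbb E}\xi-2\eta b]_+ .
$$

By (13) and $[u]_+\le\exp(u)$, we have $\mathbf E\Gamma\le(2b/N)\exp(-N\eta)$. Moreover, $\Gamma=0$ unless $b<\zeta_C/(2\eta)$, and the powers of two below this threshold sum to at most $\zeta_C/\eta$.

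The sum of $\Gamma$ over all blocks, functions and scales thus has expectation at most $4fs\lambda P\exp(-N\eta)$. By Markov's inequality, this sum is at most $\varepsilon$ with the stated probability. On that event the claimed inequality holds. ∎

**Proof of Theorem 1.** Let $h(A):=\varepsilon\big(\|\mu^A\|_1+F_A(0)/\lambda\big)$, so that $\mathbb Eh\le2\varepsilon$. By (13), the inequality

$$
\widehat{\mathbb E}\min\{h,5\omega\lambda\}\le5\varepsilon \tag{17}
$$

fails with probability at most $\exp(-N\eta/5)$. Also, $\log P\le O(1)\rho\log(2f\lambda/\kappa)$. Hence, under (11), inequality (17) and the conclusions of Lemmas 3 and 4 hold together with probability at least $1-\alpha$. We work on this event.

Let $\hat x$ be $\varepsilon$-optimal for (3), and suppose first that $\hat x\in[0,1]^m$. Round $\hat x$ down to $x\in X$. Then $0\le M(\hat x-x)\le(\varepsilon/\lambda)\mathbf 1$. Both $F_A(x)-F_A(\hat x)$ and $(M(\hat x-x))^\top\mu^A$ therefore lie between $0$ and $\varepsilon F_A(0)/\lambda$, and so

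$$
|D_A(x)-D_A(\hat x)|\le\varepsilon F_A(0)/\lambda. \tag{18}
$$

Let $b_C$ be the sum $\sum_{S\in B_R(C)}d_S|x_S-x^*_S|$, rounded up to a power of two if it is nonzero. Define $\Psi$ as in Lemma 4. Then

$$
\Psi\le\sum_Cb_C\le2\omega\lambda\,c^\top(x+x^*)\le10\,\omega\lambda .
$$

By (9), (10) and (18), we also have $\Psi(A)\le2D_A(\hat x)+2h(A)$. Together these bounds give

$$
\Psi(A)\le2D_A(\hat x)+2\min\{h(A),5\omega\lambda\}.
$$

Lemma 3 and (17) now imply $\widehat{\mathbb E}\Psi\le24\varepsilon$, and Lemma 4 implies $\mathbb E\Psi\le69\varepsilon$.

For each $A$, apply Lemma 2 to the union $W$ of the blocks with $Z^A_C(x)>b_C$. With (10), this gives

$$
D_A(x)\le\sum_CZ^A_C(x)\le\Psi(A)+3\varepsilon D_A(x)+4\varepsilon\|\mu^A\|_1 .
$$

Thus $\mathbb E[D_A(x)]\le73\varepsilon/(1-3\varepsilon)\le76\varepsilon$. By (18) and (9), $\mathbb E[D_A(\hat x)]\le77\varepsilon$. From (8) and Lemma 3 we conclude that $\Phi(\hat x)-1\le84\varepsilon$.

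For a general $\varepsilon$-optimal $\hat x$, truncate its coordinates at one. This leaves every $F_A$ unchanged, so it lowers $\Phi$ and $\widehat\Phi$ by the same amount, which is at most $\varepsilon$. Hence $\Phi(\hat x)-1\le85\varepsilon\le\kappa$. ∎

**Remark 1** With a single block, the grid can be replaced by the net argument of [2]. Equip the range of $M$ with the norm $\|y\|:=\min\{\sum_S d_S|u_S|:Mu=y\}$. We have $D_A(x)=\max_\mu(\mathbf 1-Mx)^\top(\mu-\mu^A)$, where $\mu$ runs over the dual feasible set of (2). So $D_A$ is a 1-Lipschitz function of $Mx$ in this norm.

On $\{x\in[0,1]^m:c^\top x\le4\}$ it follows that $D_A\le5\lambda$. This set contains an $\varepsilon$-net of at most $(1+8\lambda/\varepsilon)^{\operatorname{rank}M}$ points. At each of them, (13) gives $\mathbb ED_A\le2\widehat{\mathbb E}D_A+\varepsilon$, except with probability $\exp\{-N\varepsilon/(10\lambda)\}$. Combining this with Lemma 3 and (8), we see that

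$$
N\ge O(1)\big[\operatorname{rank}(M)\,\lambda\kappa^{-1}\log(2\lambda/\kappa)+\lambda\kappa^{-2}\log(2f/\alpha)\big]
$$

is sufficient for every instance. Up to the absolute constant, this never exceeds (5).

## 4 Lower estimates of the sample size

We say that SAA *fails* if, with probability at least $3/4$, problem (3) has an optimal solution that is not $\kappa\,\mathsf{Opt}$-optimal for (1). Like the upper estimates, this notion concerns the worst optimal solution of (3).

**Theorem 2** *Let $\lambda\ge1$, and let $q\ge2$ and $k\ge1$ be integers. There are two instances with $d=\lambda c$ and the following properties.*

*(i) The first has $s\le3$ and $f\le2q$. On it, SAA fails whenever $N\le\lambda q^k/2$ and $\kappa<1/(8k+20)$.*

*(ii) The second has $f,s\le C_q$ and $m+n\le C_q(8q)^k$, where $C_q$ depends only on $q$. On it, SAA fails whenever $N\le\lambda q^k/2$ and $\kappa<4^{-k}/(8k+20)$.*

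Fix $\lambda$ and $\alpha<3/4$, and fix bounds of at least $3$ on set sizes and at least $4$ on frequencies. By part (i) and (12), the sample size required for this class is $\exp\{\Theta(1/\kappa)\}$ as $\kappa\to0$. The dependence on $\lambda$ in (12) is sharp up to the logarithm. We do not determine the exact dependence on $f$ and $s$.

Part (ii) shows that bounded degrees alone do not allow an estimate that is polynomial in $1/\kappa$ and saves a power of the dimension. Given $a>0$ and $\delta\in(0,1)$, choose $q$ with $q^\delta>8^{1+a}$ and let $k\to\infty$. Then no estimate of order $(m+n)^{1-\delta}\kappa^{-a}$ holds for all instances with $f,s\le C_q$.

The idea of recording the unseen scenarios in a codeword comes from the lower bounds for general convex problems in [5, 12]. Here the second stage must decode the word using only sparse covering constraints. We use local decoding of the Hadamard code and of tensor codes. Each gate is relaxed to a mixture of its permitted assignments, as in linear programming decoding [4].

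**Proof of Theorem 2.** We first describe a family of circuits, then turn it into an instance of (1), and finally give two such families.

*Circuits.* There are disjoint layers of wires $L_0,\dots,L_k$. A wire $v\in L_j$ has price $\pi_v:=1/|L_j|$. A gate has input wires, output wires and a list of permitted $0/1$ assignments to them. Gates are of three kinds:

- Each $v\in L_0$ has a *source*, with no input and with output $v$, which permits both values.
- An *inner gate* has inputs in some $L_{j-1}$ and outputs in $L_j$.
- A *test* has inputs in $L_k$ and no output.

Let $I$ be an index set with $q^k$ members. For each $i\in I$ we are given a collection $\mathcal C_i$ of gates that includes all sources. Every wire is an output of exactly one gate of $\mathcal C_i$ and an input of exactly one. For each $\sigma\in\{0,1\}^I$ we are also given assignments $a^{\sigma,i}$ to all wires, whose restriction to $L_0$ does not depend on $i$. We require two properties, with a constant $K\ge1$.

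(a) Every inner gate of $\mathcal C_i$ permits $a^{\sigma,i}$. For any two assignments that it permits, the total price of the outputs on which they differ is at most $K$ times that of the inputs on which they differ.

(b) If $\sigma_i=0$, every test of $\mathcal C_i$ permits $a^{\sigma,i}$. If $\sigma_i=1$, every assignment permitted by such a test differs from $a^{\sigma,i}$ on at least half of its inputs.

*The instance.* The elements are the gates and the pairs $(v,0),(v,1)$ for all wires $v$. Each gate $\gamma$ and permitted assignment $a$ give the set

$$
\{\gamma\}\cup\{(v,a_v):v\text{ is an output of }\gamma\}\cup\{(v,1-a_v):v\text{ is an input of }\gamma\}.
$$

Its first stage cost is the total price of the wires of $\gamma$, and $d:=\lambda c$. Thus, for every vector $y$,

$$
c^\top y=\sum_v\pi_v\big[(My)_{(v,0)}+(My)_{(v,1)}\big]. \tag{19}
$$

Scenario $A^{(i)}$ consists of all pairs and the gates of $\mathcal C_i$, and has probability $1/(4\lambda|I|)$. The remaining probability goes to an idle scenario consisting of the sources.

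In first stage prices, a fractional cover of the idle scenario costs at least $1$. By (19), a fractional cover of $A^{(i)}$ costs at least $2k+2$. Suppose the non-idle scenarios have total weight $p\le1/\lambda$, under either the true or the empirical distribution. Then the objective at a point with $c^\top x=t$ is at least

$$
t+(1-p)\lambda[1-t]_++p\lambda(2k+2-t)\ \ge\ 1+p\lambda(2k+1). \tag{20}
$$

Let $x^\sigma$ buy, for each wire of $L_0$, the source set that assigns it its value under $a^{\sigma,i}$. This costs $1$ and covers the idle scenario. If $\sigma_i=0$, the sets given by $a^{\sigma,i}$ on the gates of $\mathcal C_i$ cover each element of $A^{(i)}$ exactly once. Hence $F_{A^{(i)}}(x^\sigma)=\lambda(2k+1)$.

So $x^\sigma$ attains the bound (20) whenever $\sigma$ vanishes at all indices of positive weight. Taking $\sigma=0$ gives $\mathsf{Opt}=(2k+5)/4$.

*The cost when $\sigma_i=1$.* Let $y\ge x^\sigma$ cover $A^{(i)}$, and write $a:=a^{\sigma,i}$. For a wire $v$, consider the gate of $\mathcal C_i$ that has $v$ as an input. Let $\mathrm{in}_v$ be the total $y$-weight of those of its sets whose assignment gives $v$ the value $1-a_v$. Define $\mathrm{out}_v$ in the same way for the gate that has $v$ as an output, except that $\mathrm{out}_v:=0$ on $L_0$.

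The sets of each gate of $\mathcal C_i$ have total weight at least one, and $y\ge x^\sigma$. Therefore

$$
(My)_{(v,a_v)}\ge1-\mathrm{out}_v+\mathrm{in}_v .
$$

Let $\mathrm{In}_j$, $\mathrm{Out}_j$ and $E_j\ge0$ be the $\pi$-weighted sums over $L_j$ of $\mathrm{in}_v$, $\mathrm{out}_v$ and $(My)_{(v,a_v)}-1$. By the last inequality, (a) and (b),

$$
\mathrm{In}_j\le\mathrm{Out}_j+E_j,\qquad\mathrm{Out}_0=0,\qquad\mathrm{Out}_j\le K\,\mathrm{In}_{j-1},\qquad\mathrm{In}_k\ge\tfrac12 .
$$

It follows that $\sum_jE_j\ge K^{-k}/2$. By (19),

$$
F_{A^{(i)}}(x^\sigma)\ge\lambda\big(2k+1+K^{-k}/2\big).
$$

*Failure of SAA.* By Markov's inequality, with probability at least $3/4$ the sample contains at most $N/\lambda\le|I|/2$ non-idle scenarios. On this event, let $\sigma_i=1$ exactly when $A^{(i)}$ is absent from the sample. Then $x^\sigma$ is optimal for (3), while

$$
\Phi(x^\sigma)-\mathsf{Opt}\ge\frac{K^{-k}}{16}=\frac{K^{-k}}{8k+20}\,\mathsf{Opt}.
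$$

It remains to construct circuits with $K=1$ for (i) and with $K=4$ for (ii).

*Circuits for (i).* Let $I:=\mathbb Z_q^k$, and let each layer be a copy of the family of all subsets $u\subset I$. For each $j\ge1$, $u\in L_{j-1}$ and $o\in\mathbb Z_q$ there is an inner gate with input $u$. Its output is the wire of $L_j$ obtained by translating $u$ by $-o$ in coordinate $j$. It permits the two assignments with equal values. The circuit $\mathcal C_i$ uses the gates with $o=i_j$.

Give $u\in L_0$ the value $\sum_{l\in u}\sigma_l \bmod 2$, and propagate these values through $\mathcal C_i$. Then $u\in L_k$ carries $\sum_{l\in u}\sigma_{l+i}\bmod 2$.

For each $u\in L_k$ with $0\notin u$ there is a test, common to all circuits, which permits equal values on $u$ and $u\cup\{0\}$. The propagated values on these two wires differ by $\sigma_i$. So (a) and (b) hold with $K=1$. Every set has at most three elements, and every element lies in at most $2q$ sets.

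*Circuits for (ii).* Choose a linear map $G:\mathbb F_2^q\to\mathbb F_2^{8q}$ that sends every nonzero vector to a vector of weight at least $2q$. Such a map exists: by Hoeffding's inequality, a random linear map lacks this property with probability at most $2^q\exp(-q)<1$.

Let $I:=\{1,\dots,q\}^k$ and $L_j:=\{1,\dots,8q\}^{k-j}$. For each $j\ge1$, $u\in L_j$ and $o\in\{1,\dots,q\}$ there is an inner gate with inputs $(1,u),\dots,(8q,u)$ and output $u$. It permits the assignments $(Gz,z_o)$, $z\in\mathbb F_2^q$. Again $\mathcal C_i$ uses the gates with $o=i_j$.

On $L_j$, let $a^{\sigma,i}$ be $G^{\otimes(k-j)}$ applied to the array $\sigma(i_1,\dots,i_j,\cdot)$. The single wire of $L_k$ then carries $\sigma_i$, and the single test permits only the value $0$. Two distinct permitted assignments of an inner gate differ on at least a quarter of its inputs. So (a) and (b) hold with $K=4$. Finally, $s\le8q+2$ and $f\le q2^{q+1}$, and there are at most $2(8q)^k$ wires, which gives the bound on $m+n$. ∎
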